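# Bit Complexity of Lipschitz Operators: The Role of the Input Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanthaler showed that approximating all 1-Lipschitz functionals to accuracy $\epsilon$ in $L^p(\mu)$ takes at least $\exp(c\epsilon^{-1/(\alpha+1)})$ bits, when the input has independent Karhunen–Loève coordinates with bounded densities and scales of order $j^{-\alpha}$. This work determines how far that bound can be improved. The optimal exponent turns out not to be a function of $\alpha$. Under the same assumptions it ranges over exactly the interval $[1/(\alpha+\frac12),1/\alpha]$. For identically distributed coordinates with an arbitrary law of finite variance, we show that the optimal error with $B$ bits is $n^{-\alpha+o(1)}V(n)$, where $n=\lceil\log B\rceil$ and $V(n)^2$ is a weighted sum of squared quantile spacings. The formula holds up to constants under a mild tail condition, for every $p<\infty$. In particular, a single interior zero of the density changes the exponent as soon as its order exceeds one, and for a generic bounded density no exponent exists.

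## 1. Introduction

A surrogate for an operator between function spaces is usually judged by its average error on random inputs. These inputs are often generated by an expansion
$$u=\sum_{j\ge1}\sqrt{\lambda_j}\,Z_je_j,\qquad \sqrt{\lambda_j}\asymp j^{-\alpha},$$
with independent coefficients $Z_j$. Complexity estimates are then stated in terms of $\alpha$, which measures the smoothness of the inputs. The laws of the $Z_j$ enter through the constants.

For operators that are only Lipschitz continuous, such estimates exhibit a curse of complexity. It is known for ReLU-based architectures [9] and for recovery from data [1, 2, 8]. Super-expressive activations reduce the number of real parameters [14], but not the number of bits needed to store the model [10].

Two results form the starting point of this work.

1. Lanthaler [10, Theorem 2.11] assumes that the $Z_j$ have uniformly bounded densities. He shows that every architecture stored in $B$ bits has worst-case $L^p(\mu)$-error at least $c(\log B)^{-\alpha-1}$.
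2. Liu [11] studies learning from $m$ random samples. For scalar outputs and bounded densities he proves the lower bound $c(\log m)^{-\alpha-1/2}$. He matches it in $L^2$ when, in addition, the $Z_j$ are uniformly Lipschitz images of a Gaussian.

It is natural to expect from these results that $\alpha+\frac12$ is the correct exponent throughout the setting of [10]. We show that it is not, and we identify the one-dimensional quantity that sets the rate.

The sharp upper bounds of [1, 11], and those of Bizeul and Klartag [3] for log-concave measures in finite dimension, rely on Poincaré-type inequalities. A bound on the density provides no such inequality. Without one, Lipschitz functions no longer concentrate at a dimension-free rate [6]. The issue here is what this loss of concentration costs in bits.

**Main contributions.**

- For every common law of the $Z_j$ with finite variance, we determine the optimal $B$-bit error up to a factor $(\log B)^{o(1)}$. Under a mild tail condition we determine it up to constants.
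- Under the assumptions of [10], the error lies between $(\log B)^{-\alpha-1/2}$ and $(\log B)^{-\alpha}$, and every exponent in between occurs. For instance, the real-analytic density proportional to $z^2e^{-3z^2/2}$ gives the exponent $\alpha+\frac13$.
- For a density $\rho$ with regular tails, the Gaussian rate holds if and only if $1/\rho$ is locally integrable.
- For a Baire-generic bounded density, the exponent oscillates between the two extremes.
- The same rates govern learning from noisy samples. This extends the scalar rate of [11], for Gaussian noise, to all coordinate laws.

**Overview.** Section 2 states the results and derives them from two entropy estimates. Section 3 proves the lower estimate, using a change of variables that turns squared Euclidean distances into $\ell^1$-distances. Section 4 proves the upper estimate by moving $\mu$ to a nearby measure whose spectrum can be controlled. Section 5 concludes.

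## 2. Main Results

Throughout, $\log$ is the natural logarithm. Constants $c,C>0$ may change from line to line and never depend on $B$ or $n$.

| Notation | Meaning |
|---|---|
| $\mathrm{Lip}_1(\mathcal X)$ | 1-Lipschitz maps $\mathcal G:\mathcal X\to[-1,1]$ |
| $\mathrm{Err}_B$ | Optimal worst-case $L^p(\mu)$-error with $B$ bits |
| $n$ | $\lceil\log B\rceil$, unless stated otherwise |
| $q_j$ | Quantile function of $Z_j$ |
| $v(q;D,n)$, $V_\gamma(q;n)$ | Local and weighted quadratic variation of $q$ |

### 2.1. Bit-encoded approximation in expectation

**Setting 2.1.** Let $\mathcal X$ be a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and let $p\in[1,\infty)$. The measure $\mu$ is the law of $u=\sum_j\sqrt{\lambda_j}Z_je_j$. The $Z_j$ are independent with $\mathbb E Z_j^2\le1$, and
$$c_0j^{-\alpha}\le\sqrt{\lambda_j}\le C_0j^{-\alpha},\qquad \alpha>\tfrac12,\quad c_0>0.$$

Assumption 2.10 of [10] normalizes $\mathbb EZ_j^2=1$ and also requires densities bounded by a common constant $L$. We do not assume that densities exist.

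The metric entropy $\mathcal H(\mathsf A;\epsilon)_{\mathsf V}$ is the base-2 logarithm of the least number of closed $\epsilon$-balls of $\mathsf V$ that cover $\mathsf A$.

**Definition 2.2 (Optimal $B$-bit error).** For an integer $B\ge2$, let
$$\mathrm{Err}_B=\inf\big\{\epsilon>0:\ \mathcal H(\mathrm{Lip}_1(\mathcal X);\epsilon)_{L^p(\mu)}\le B\big\}.$$

Equivalently, $\mathrm{Err}_B$ is the infimum of $\sup_{\mathcal G}\min_\theta\|\mathcal G-\Phi(\cdot;\theta)\|_{L^p(\mu)}$ over all bit-encoded architectures $\Phi:\mathcal X\times\{0,1\}^B\to\mathbb R$. Lower bounds on it therefore hold for every activation function.

### 2.2. Quadratic variation of quantiles

The quantile function of a random variable $Z$ is $q(t)=\inf\{z:\mathbb P(Z\le z)\ge t\}$, for $0<t<1$. Let $\mathbb D$ be the family of intervals
$$[2^{-r-1},2^{-r}],\qquad[1-2^{-r},1-2^{-r-1}],\qquad r=1,2,\dots$$
They tile $(0,1)$, and $|D|\le\min(t,1-t)\le2|D|$ for $t\in D\in\mathbb D$.

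**Definition 2.3.** Let $a_0<\dots<a_n$ divide $D\in\mathbb D$ into $n$ equal parts. Set
$$v(q;D,n)=\sum_{i=1}^n\big(q(a_i)-q(a_{i-1})\big)^2,\qquad V_\gamma(q;n)=\sup_{D\in\mathbb D}|D|^\gamma\, v(q;D,n)^{1/2}.$$
We say that $q$ has *regular tails* if, near $0$ and near $1$, it is locally Lipschitz with $q'(t)\le C\min(t,1-t)^{-3/2}$.

The sum $v$ is a population version of Greenwood's spacing statistic [7]. It has order $1/n$ where the density is continuous and positive, and order one across a gap in the support.

**Lemma 2.4.** *Let $\mathbb EZ^2\le1$ and $\frac12<\gamma<\alpha$.*

*(a) If $n\le n'$, then $v(q;D,n')\le2v(q;D,n)$ and $v(q;D,n)\le3(n'/n)\,v(q;D,n')$.*

*(b) $v(q;D,1)/n\le v(q;D,n)\le v(q;D,1)\le4/|D|$. In particular, $V_\gamma(q;n)\le2$.*

*(c) If $Z$ is not constant, then*
$$cn^{-1/2}\le V_\alpha(q;n)\le V_\gamma(q;n)\le Cn^{(\alpha-\gamma)/(2\alpha-1)}V_\alpha(q;n).$$

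*(d) If, moreover, $q$ has regular tails, then $V_\gamma(q;n)\le CV_\alpha(q;n)$.*

*Proof.* Since $q$ is monotone, refining a partition does not increase the sum of squared increments. If each interval is cut into at most $k$ pieces, the sum drops by at most a factor $k$. Passing to the common refinement of the two grids proves (a).

The same facts give the first two inequalities in (b). Monotonicity also gives $q(t)^2\min(t,1-t)\le\mathbb EZ^2\le 1$, which implies the third.

For (c), some $D$ has $v(q;D,1)>0$, so (b) gives the first inequality. Write $\gamma=\vartheta\alpha+(1-\vartheta)/2$. By (b), $V_\gamma\le2V_\alpha^\vartheta\le Cn^{(1-\vartheta)/2}V_\alpha$, which is the last inequality.

For (d), all but finitely many $D$ satisfy $v(q;D,n)\le C/(n|D|)$. These contribute at most $Cn^{-1/2}\le CV_\alpha$ to $V_\gamma$. On the remaining intervals the weights $|D|^\gamma$ and $|D|^\alpha$ are comparable. ∎

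The tails are regular whenever $q$ is convex or concave near each endpoint. Indeed, the slope of $q$ on $D$ is then at most its mean slope on one of the two neighbouring intervals, which is $O(|D|^{-3/2})$ by (b). This covers all densities of finite variance that are monotone near each end of their support.

### 2.3. Minimax bounds for an arbitrary coordinate law

**Theorem 2.5.** *In Setting 2.1, let the $Z_j$ be non-constant and identically distributed, with quantile function $q$. For every $\gamma\in(\frac12,\alpha)$ there are $c,C>0$ such that, for all $B\ge2$ and $n=\lceil\log B\rceil$,*
$$c\,n^{-\alpha}V_\alpha(q;n)\le\mathrm{Err}_B\le C\,n^{-\alpha}V_\gamma(q;n).\tag{2.1}$$
*Consequently,*
$$\mathrm{Err}_B=n^{-\alpha+o(1)}V_\alpha(q;n)\qquad(B\to\infty).$$
*If $q$ has regular tails, then*
$$\mathrm{Err}_B\asymp n^{-\alpha}V_\alpha(q;n).$$

*Proof.* Propositions 3.1 and 4.1 below show that, even if the laws of the $Z_j$ differ,
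$$c\,n^{-\alpha}\sup_{D\in\mathbb D}|D|^\alpha\inf_jv(q_j;D,n)^{1/2}\ \le\ \mathrm{Err}_B\ \le\ C\,n^{-\alpha}\Big(\sup_jV_\gamma(q_j;n)+n^{-1/2}\Big).\tag{2.2}$$
Together with Lemma 2.4(c), this gives (2.1). The second claim follows from Lemma 2.4(c) by letting $\gamma\uparrow\alpha$. The third follows from Lemma 2.4(d). ∎

### 2.4. The range of possible rates

**Example 2.6 (A single zero).** For $\kappa\ge0$, let the $Z_j$ have density proportional to $|z|^\kappa e^{-(\kappa+1)z^2/2}$. This density is bounded, has mean zero and variance one, and has regular tails. The covariance of $\mu$ does not depend on $\kappa$.

Put $b=1/(\kappa+1)$. On compact subsets of $(0,1)$ we have $q'(t)\asymp|t-\frac12|^{b-1}$ for $t\ne\frac12$. The two intervals $D$ adjacent to $\frac12$ therefore satisfy
$$v(q;D,n)\asymp n^{-2b}\sum_{i=1}^ni^{2b-2}.$$
All other intervals contribute $O(n^{-1/2})$ to $V_\alpha$. Hence, as $B\to\infty$,
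$$\mathrm{Err}_B\asymp\begin{cases}(\log B)^{-\alpha-1/2},&0\le\kappa<1,\\[2pt](\log B)^{-\alpha-1/2}\sqrt{\log\log B},&\kappa=1,\\[2pt](\log B)^{-\alpha-1/(\kappa+1)},&\kappa>1.\end{cases}$$

**Example 2.7 (A gap).** Suppose that the common law has disconnected support. Then $q$ has a jump, and for some fixed $D$ one increment of every grid is at least as large as this jump. Thus $c\le V_\alpha\le V_\gamma\le2$, and $\mathrm{Err}_B\asymp(\log B)^{-\alpha}$.

These examples exhaust the possible exponents.

**Theorem 2.8.** *In Setting 2.1, suppose that the $Z_j$ have densities bounded by $L$. The densities need not be equal. Then*
$$c(\log B)^{-\alpha-1/2}\le\mathrm{Err}_B\le C(\log B)^{-\alpha}.$$
*For every $\beta\in[\alpha,\alpha+\frac12]$ there is a bounded density of mean zero and variance one such that, if all $Z_j$ have this density, then $\mathrm{Err}_B\asymp(\log B)^{-\beta}$.*

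*Proof.* For $D=[\frac14,\frac12]$, the density bound gives $v(q_j;D,1)\ge(4L)^{-2}$. Both estimates now follow from (2.2) and Lemma 2.4(b). Examples 2.6 and 2.7 give the last claim. ∎

In terms of accuracy, the bound $B\ge\exp(c\epsilon^{-1/(\alpha+1)})$ of [10] always improves to $\exp(c\epsilon^{-1/(\alpha+1/2)})$. This is the bit-complexity counterpart of the lower bound in [11]. For individual measures it improves further, as far as $\exp(c\epsilon^{-1/\alpha})$ and never beyond.

We can also say exactly when the Gaussian rate occurs.

**Corollary 2.9.** *In Theorem 2.5, suppose that $q$ has regular tails. Then $\mathrm{Err}_B\asymp(\log B)^{-\alpha-1/2}$ if and only if $q\in H^1_{\rm loc}(0,1)$. For a law with density $\rho$, this means that $1/\rho$ is locally integrable on $(q(0+),q(1-))$.*

*Proof.* By Theorem 2.5 and tail regularity, the stated rate holds if and only if $\sup_n n\,v(q;D,n)<\infty$ for each $D$. The number $n\,v(q;D,n)/|D|$ is the Dirichlet energy of the piecewise linear interpolant of $q$ on $D$.

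If $q\in H^1_{\rm loc}$, this energy is at most $\int_D(q')^2$. Conversely, if the energies are bounded, a subsequence of the interpolants converges uniformly to an element of $H^1(D)$. The limit agrees with $q$ at the endpoints and at all continuity points, hence everywhere on $D$ by monotonicity.

The last statement follows from the substitution $z=q(t)$, which gives $\int(q')^2\,dt=\int dz/\rho(z)$. ∎

### 2.5. Generic input laws

The Baire category argument in [10, Section 4] shows that entropy bounds also limit the approximation of generic operators. Theorem 2.5 lets us ask the corresponding question about generic input laws.

Fix $L>\frac12$. Let $\mathsf P_L$ be the set of probability densities on $[-1,1]$ bounded by $L$. It is complete in the $L^1$ metric. For $\rho\in\mathsf P_L$, let all $Z_j$ have density $\rho$, and define the local exponent $\beta_B(\rho)$ by $\mathrm{Err}_B=(\log B)^{-\beta_B(\rho)}$.

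**Proposition 2.10.** *For all $\rho$ in a residual subset of $\mathsf P_L$,*
$$\liminf_{B\to\infty}\beta_B(\rho)=\alpha,\qquad\limsup_{B\to\infty}\beta_B(\rho)=\alpha+\tfrac12.$$

*Proof.* Write $q_\rho$ for the quantile function. By Theorems 2.5 and 2.8, it suffices to show that for each $k\in\mathbb N$ the following sets have dense interior:
$$U_k=\{\rho:V_\alpha(q_\rho;n)<n^{-1/2+1/k}\text{ for some }n\ge k\},$$
$$U_k'=\{\rho:V_\alpha(q_\rho;n)>n^{-1/k}\text{ for some }n\ge k\}.$$

Mixing with the uniform density shows that the densities with $a\le\rho\le L-a$ for some $a>0$ are dense. Such a $\rho$ has a Lipschitz quantile function, so it belongs to $U_k$. Moreover, $\|q_{\tilde\rho}-q_\rho\|_\infty\le\|\tilde\rho-\rho\|_1/a$ for all $\tilde\rho\in\mathsf P_L$. Thus, for fixed $n$, the map $\tilde\rho\mapsto V_\alpha(q_{\tilde\rho};n)$ is continuous at $\rho$, and $\rho$ is interior to $U_k$.

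Now take such a density, set it to zero on a short interval $(-g,g)$, and renormalize. The resulting densities $\rho$ are again dense in $\mathsf P_L$. Let $t_*\in(0,1)$ be the mass to the left of the gap. If $\|\tilde\rho-\rho\|_1<\eta$, then $q_{\tilde\rho}(t_*+\eta)-q_{\tilde\rho}(t_*-\eta)\ge2g$.

For fixed $n$ and small $\eta$, the interval $[t_*-\eta,t_*+\eta]$ is covered by the at most two grid intervals that contain $t_*$. Hence $V_\alpha(q_{\tilde\rho};n)\ge c(t_*)g$, with $c(t_*)$ independent of $n$. Choosing first $n$ large and then $\eta$ small shows that $\rho$ is interior to $U_k'$. ∎

### 2.6. Learning from samples

Suppose that we observe $u_i$ and $\mathcal G(u_i)+\xi_i$ for $i=1,\dots,m$, where the $u_i\sim\mu$ and $\xi_i\sim N(0,1)$ are independent. Let $R_m$ be the minimax value of $(\mathbb E\|\widehat{\mathcal G}-\mathcal G\|_{L^2(\mu)}^2)^{1/2}$ over $\mathrm{Lip}_1(\mathcal X)$. The classical link between entropy and risk [15] gives the following.

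**Corollary 2.11.** *Theorems 2.5 and 2.8 hold with $\mathrm{Err}_B$ replaced by $R_m$ and $B$ replaced by $m$.*

*Proof.* Take $p=2$. If $\epsilon<\mathrm{Err}_{8m}$, the class contains $2^{8m}$ elements at mutual distance at least $\epsilon$. The Kullback–Leibler divergence between any two of the data distributions is at most $2m$. By Fano's inequality, every estimator misses one of these elements by at least $\epsilon/2$ with probability at least $\frac12$. So $R_m\ge\mathrm{Err}_{8m}/3$.

Conversely, let $B=\lceil\sqrt m\rceil$, and use least squares over a $3\,\mathrm{Err}_B$-net of at most $2^B$ elements of the class. This estimator minimizes the empirical mean of $(\mathcal F-\mathcal G)^2(u_i)-2\xi_i(\mathcal F-\mathcal G)(u_i)$ over $\mathcal F$ in the net. These summands are uniformly sub-Gaussian, with mean $\|\mathcal F-\mathcal G\|_{L^2(\mu)}^2$. The expected maximal deviation of the empirical means is thus at most $C\sqrt{B/m}$. Hence $R_m^2\le9\,\mathrm{Err}_B^2+Cm^{-1/4}$.

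The last term is negligible. By Lemma 2.4(a), the bounds in (2.2) change only by constants when $n$ changes by a constant factor. ∎

## 3. Lower bounds on the metric entropy

**Proposition 3.1.** *In Setting 2.1 there is $c=c(\alpha,c_0)>0$ such that, for all $D\in\mathbb D$ and $B\ge2$,*
$$\mathrm{Err}_B\ge c\,n^{-\alpha}|D|^\alpha\inf_jv(q_j;D,n)^{1/2}.$$

As in [10], we attach independent signs to many separated subsets of the input space. The task is to separate these sets as widely as the law of the input allows. We first do this in a cube with the $\ell^1$-metric, and then transfer the result to $\mathcal X$.

### 3.1. Separated sets in the cube

The following construction uses the exponentially shifted clustering of Miller, Peng and Xu [12]. For a related use of random balls on a torus, see [11, Appendix C].

**Lemma 3.2.** *Let $Y_1,\dots,Y_k$ be independent with values in $[0,1]$. Suppose each takes the value $0$, and the value $1$, with probability at least $1/16$. Then there are Borel sets $A_\omega\subset[0,1]^k$, $\omega\in\{0,1\}^k$, at mutual $\ell^1$-distance at least $2^{-8}$, such that*
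$$\sum_\omega\mathbb P(Y\in A_\omega)\ge\tfrac12,\qquad\max_\omega\mathbb P(Y\in A_\omega)\le e^{-k/128}.$$

*Proof.* Let $\xi_\omega$ be independent standard exponential variables. Put
$$S_\omega(y)=\xi_\omega-64\|y-\omega\|_1,\qquad A_\omega=\{y:S_\omega(y)\ge S_{\omega'}(y)+\tfrac14\text{ for all }\omega'\ne\omega\}.$$
The function $S_\omega-S_{\omega'}$ is $128$-Lipschitz for the $\ell^1$-metric. It is at least $\frac14$ on $A_\omega$ and at most $-\frac14$ on $A_{\omega'}$. This proves the separation.

For every real $s$ we have $\mathbb P(\xi_\omega\ge s+\frac14)\ge e^{-1/4}\mathbb P(\xi_\omega\ge s)$. Fix $y$, condition on the other shifts, and sum over $\omega$. Since some $\omega$ maximizes $S_\omega(y)$, the point $y$ lies in $\bigcup_\omega A_\omega$ with probability at least $e^{-1/4}$.

Also, $\mathbb P(\max_\omega\xi_\omega>2k)\le(2e^{-2})^k\le2e^{-2}$. Since $e^{-1/4}-2e^{-2}>\frac12$, Fubini's theorem provides shifts with $\max_\omega\xi_\omega\le2k$ and $\mathbb P(Y\in\bigcup_\omega A_\omega)\ge\frac12$. Fix these shifts.

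Let $d_\omega(y)=\#\{l:y_l=1-\omega_l\}$. Flipping these coordinates of $\omega$ lowers the distance to $y$ by $d_\omega(y)$. So $y\in A_\omega$ forces $64\,d_\omega(y)\le2k$. But $d_\omega(Y)$ is a sum of independent indicators with mean at least $k/16$. Chernoff's bound gives $\mathbb P(d_\omega(Y)\le k/32)\le e^{-k/128}$. ∎

### 3.2. Quadratic variation as a coordinate

*Proof of Proposition 3.1.* We may assume that $p=1$ and that the infimum is positive. Write $\delta=|D|$. The argument uses only that $q_j$ is nondecreasing and carries Lebesgue measure to the law of $Z_j$. After replacing $q_j(t)$ by $-q_j(1-t)$ and $e_j$ by $-e_j$ if necessary, we may therefore assume $D=[1-2\delta,1-\delta]$.

Realize the input as $u=\sum_jx_j(T_j)e_j$, where $x_j=\sqrt{\lambda_j}\,q_j$ and the $T_j$ are independent and uniform on $(0,1)$. Put
$$k=\lceil128\log(64B)\rceil,\qquad N=k/\delta,\qquad n'=2^{12}k.$$
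Let $a_0<\dots<a_{n'}$ divide $D$ into equal parts, and set
$$\Delta_{j,i}=x_j(a_i)-x_j(a_{i-1}),\qquad v_j=\sum_i\Delta_{j,i}^2,\qquad v_*=\min_{j\le N}v_j.$$
Since $n\le n'\le Cn$ and $\lambda_j\ge c_0^2N^{-2\alpha}$ for $j\le N$, Lemma 2.4(a) gives
$$\sqrt{v_*}\ge c\,n^{-\alpha}\delta^\alpha\inf_jv(q_j;D,n)^{1/2}.\tag{3.1}$$

*Step 1: Change of variables.* Define
$$s_j(t)=\frac1{v_j}\sum_{i:\,a_i<t}\Delta_{j,i}^2,\qquad w_j(t)=\frac1{v_j}\sum_i\Delta_{j,i}^2\,\mathbf 1_{(a_{i-1},a_i]}(t).$$
For $t<t'$, the difference $s_j(t')-s_j(t)$ collects the indices with $t\le a_i<t'$. At most one of them has $a_{i-1}<t$, and it contributes $w_j(t)$. For all others $[a_{i-1},a_i]\subset[t,t']$, so their increments sum to at most $x_j(t')-x_j(t)$. Hence, for all $t,t'$ and $j\le N$,
$$|s_j(t)-s_j(t')|\le w_j(t)+w_j(t')+\frac{|x_j(t)-x_j(t')|^2}{v_*}.\tag{3.2}$$

Split $\{1,\dots,N\}$ into $k$ groups of size $1/\delta$. For $\mathbf t\in(0,1)^N$, let $y_l(\mathbf t)$ be the maximum of $s_j(t_j)$ over the $l$-th group. Write $x(\mathbf t)=(x_j(t_j))_{j\le N}$ and $W(\mathbf t)=\sum_{j\le N}w_j(t_j)$. Summing (3.2) gives
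$$\|y(\mathbf t)-y(\mathbf t')\|_1\le W(\mathbf t)+W(\mathbf t')+\frac{\|x(\mathbf t)-x(\mathbf t')\|_2^2}{v_*}.\tag{3.3}$$

*Step 2: Separated sets.* We have $s_j=0$ on $(0,1-2\delta]$ and $s_j=1$ on $(1-\delta,1)$. As $\delta\le\frac14$, the independent variables $Y_l=y_l(T_1,\dots,T_N)$ satisfy
$$\mathbb P(Y_l=0)\ge(1-2\delta)^{1/\delta}\ge\tfrac1{16},\qquad\mathbb P(Y_l=1)\ge1-e^{-1}.$$
Take the sets $A_\omega$ of Lemma 3.2, and put
$$\Omega_\omega=\{\mathbf t:\ y(\mathbf t)\in A_\omega,\ W(\mathbf t)\le2^{-10}\}.$$
Since $\mathbb EW=N\delta/n'=2^{-12}$, the condition on $W$ removes measure at most $\frac14$. The Lebesgue measures $\pi_\omega$ of the $\Omega_\omega$ therefore satisfy
$$\bar\pi:=\sum_\omega\pi_\omega\ge\tfrac14,\qquad\pi_\omega\le e^{-k/128}.$$
By (3.3), the sets $x(\Omega_\omega)$ have mutual Euclidean distance at least $(2^{-9}v_*)^{1/2}\ge2r$, where $r=\min(1,\sqrt{v_*}/64)$.

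*Step 3: Counting.* Discard the empty $\Omega_\omega$. For signs $\sigma_\omega\in\{\pm1\}$, define
$$\mathcal G_\sigma(u)=\sum_\omega\sigma_\omega\Big(r-\operatorname{dist}\big((\langle u,e_j\rangle)_{j\le N},\,x(\Omega_\omega)\big)\Big)_+.$$
By the separation, at most one term is nonzero at any point, and the triangle inequality gives $\mathcal G_\sigma\in\mathrm{Lip}_1(\mathcal X)$. On the event $(T_j)_{j\le N}\in\Omega_\omega$, we have $\mathcal G_\sigma(u)=r\sigma_\omega$.

Fix $\mathcal F\in L^1(\mu)$. Since $|r-\mathcal F|+|r+\mathcal F|\ge2r$, for each $\omega$ some sign $\sigma_\omega^*$ causes an $L^1$-error of at least $r\pi_\omega$ on this event. Thus
$$\|\mathcal G_\sigma-\mathcal F\|_{L^1(\mu)}\ge r\sum_\omega\pi_\omega\mathbf 1\{\sigma_\omega=\sigma_\omega^*\}.$$
For uniformly random $\sigma$ the sum has mean $\bar\pi/2$. Hoeffding's inequality gives
$$\mathbb P_\sigma\Big(\|\mathcal G_\sigma-\mathcal F\|_{L^1(\mu)}\le\frac r{16}\Big)\le\exp\Big(-\frac{\bar\pi^2}{8\sum_\omega\pi_\omega^2}\Big)\le\exp\Big(-\frac{e^{k/128}}{32}\Big)\le e^{-2B}.$$
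So $2^B$ balls of radius $r/16$ cannot cover all the $\mathcal G_\sigma$, and $\mathrm{Err}_B\ge r/16$. The right-hand side of (3.1) is bounded by Lemma 2.4(b), so the minimum in the definition of $r$ only affects the constant. ∎

## 4. Upper bounds on the metric entropy

**Proposition 4.1.** *In Setting 2.1, for every $\gamma\in(\frac12,\alpha)$ there is $C=C(\alpha,\gamma,p,C_0)$ such that, for all $B\ge2$,*
$$\mathrm{Err}_B\le C\,n^{-\alpha}\Big(\sup_jV_\gamma(q_j;n)+n^{-1/2}\Big).$$

The idea is to replace each quantile function by its linear interpolant on a grid of about $n$ points. If the quadratic variation is $v$, this moves one coordinate by $v/n$ in mean square, and so it moves $n$ coordinates by $v$. The interpolated law has Poincaré constant of order at most $nv$, so a spectral truncation at degree $n$ also has squared error of order $v$. The proof below carries out this balance for all coordinates and for the tails.

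### 4.1. Entropy on a box

For $K>0$, define
$$\tau(K)=\sum_{i\ge0}e^{-i/K}=1+\frac1{e^{1/K}-1}.$$
For every integer $l\ge1$,
$$\tau(K)\le1+l!\,K^l.\tag{4.1}$$

**Lemma 4.2.** *Let $p\ge2$, $0<\epsilon\le\frac12$ and $n\ge1$. For $j\le N$, let $I_j\subset(0,1)$ be a compact interval of positive length. Let $x_j:I_j\to\mathbb R$ be continuous, strictly increasing and piecewise linear with finitely many pieces. Let $\nu_j$ be the image under $x_j$ of the uniform law on $I_j$, and put*
$$\nu=\bigotimes_{j\le N}\nu_j,\qquad K_j=\frac1{n\epsilon^2}\int_{I_j}\min(t,1-t)\,x_j'(t)^2\,dt.$$
*Then, with $C_p$ depending only on $p$,*
$$\mathcal H(\mathrm{Lip}_1(\mathbb R^N);C_p\epsilon)_{L^p(\nu)}\le C_p\log(1/\epsilon)\,e^n\prod_{j\le N}\tau(K_j).$$

The integral in $K_j$ is a variant of the functional $J_2$ of Bobkov and Ledoux [4]. Step 1 below is analogous to the Hermite counts in [1, 11].

*Proof.* The measure $\nu$ has a density bounded above and below on a compact box $Q$. Let $\mathcal L\ge0$ be the self-adjoint operator of the form $\int|\nabla f|^2d\nu$ with domain $H^1(Q)$, and let $P_s=e^{-s\mathcal L}$. Products of one-dimensional eigenfunctions form an orthonormal eigenbasis of $\mathcal L$, and their eigenvalues add.

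*Step 1: Counting eigenvalues.* Fix $j$, and write $I_j=[a,b]$ and $x=x_j$. Let $0=\Lambda_0<\Lambda_1\le\cdots$ be the eigenvalues for $\nu_j$, with orthonormal eigenfunctions $\phi_i$. For $i\ge1$ the function $\phi_i$ has mean zero, so
$$\phi_i(x(t))=\int_a^b\Big(\mathbf 1_{s<t}-\frac{b-s}{b-a}\Big)x'(s)\,\phi_i'(x(s))\,ds.$$
The functions $\phi_i'/\sqrt{\Lambda_i}$ are orthonormal in $L^2(\nu_j)$. Apply Bessel's inequality for each $t$, and average over $t\in[a,b]$. This gives
$$\sum_{i\ge1}\frac1{\Lambda_i}\le\int_a^b\frac{(s-a)(b-s)}{b-a}\,x'(s)^2\,ds\le n\epsilon^2K_j.$$
Hence $n\epsilon^2\Lambda_i\ge i/K_j$. Let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,\epsilon^{-2}]$. Its rank $M$ satisfies
$$M\le e^n\operatorname{tr}P_{n\epsilon^2}\le e^n\prod_j\tau(K_j).$$

*Step 2: Low frequencies determine a Lipschitz function in $L^p$.* Let $h$ be a difference of two elements of $\mathrm{Lip}_1(\mathbb R^N)$, with $\|\Pi h\|_2\le\epsilon^{1+p/2}$. Since $|\nabla h|\le2$, we have $\|h-\Pi h\|_2\le2\epsilon$. Therefore
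$$\|P_{t\epsilon^2}h\|_2\le\epsilon\,(\epsilon^{p/2}+2e^{-t}).$$
Lemma A.1 gives $\|h-P_{t\epsilon^2}h\|_{2p+2}\le C_p\epsilon\sqrt t$. Applying Markov's inequality to both terms, we obtain for $t\ge1$
$$\nu(|h|>2t\epsilon)\le C_pt^{-p-1}+2\epsilon^p.$$
The left-hand side vanishes for $t\ge1/\epsilon$. Integrating against $pt^{p-1}dt$ gives $\|h\|_{L^p(\nu)}\le C_p\epsilon$.

Finally, $\Pi(\mathrm{Lip}_1(\mathbb R^N))$ lies in the unit ball of an $M$-dimensional Euclidean space. A maximal $\epsilon^{1+p/2}$-separated subset has at most $(3\epsilon^{-1-p/2})^M$ points. By Step 2, preimages of these points form a $C_p\epsilon$-net in $L^p(\nu)$. ∎

### 4.2. Regularization of the input law

*Proof of Proposition 4.1.* We may assume $p\ge2$. For now, let $n$ be any sufficiently large integer, and put
$$V=\sup_jV_\gamma(q_j;n)+n^{-1/2},\qquad\epsilon=n^{-\alpha}V.$$
Then $n^{-\alpha-1/2}\le\epsilon\le3n^{-\alpha}\le\frac12$. We will prove
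$$\mathcal H(\mathrm{Lip}_1(\mathcal X);C\epsilon)_{L^p(\mu)}\le e^{Cn}.\tag{4.2}$$
For large $B$, the proposition follows by applying (4.2) with $\lfloor(\log B)/C\rfloor$ in place of $n$ and using Lemma 2.4(a). For bounded $B$ it follows from $\mathrm{Err}_B\le1$.

Realize the input as $u=\sum_j\sqrt{\lambda_j}q_j(T_j)e_j$, with independent uniform $T_j$. Choose $N$ so that the remainder $u_{>N}$ of this series satisfies $\|\min(2,\|u_{>N}\|)\|_{L^p}\le\epsilon$. No constant below depends on $N$. For $j\le N$ and $D\in\mathbb D$, set
$$x_j(t)=\sqrt{\lambda_j}\,\big(q_j(t)+\epsilon t\big),\qquad A_{j,D}=(n/j)^{2\alpha}|D|^{-2\gamma}.$$
The added term makes $x_j$ strictly increasing, and it moves the input by at most $C\epsilon$. Since $\epsilon\le V$,
$$v(x_j;D,n)\le C\epsilon^2A_{j,D}.\tag{4.3}$$

*Step 1: Interpolation.* Divide each $D$ into $n\ell_{j,D}$ equal parts, where $\ell_{j,D}=\lceil A_{j,D}^{p/2}\rceil$. Let $\tilde x_j$ be the piecewise linear interpolant of $x_j$ on this grid. The grid refines the one in (4.3), so its squared increments on $D$ also sum to at most $C\epsilon^2A_{j,D}$. On each grid interval, $|x_j-\tilde x_j|$ is at most the increment. For $r\in\{2,p\}$ we obtain
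$$\int_D|x_j-\tilde x_j|^r\,dt\le\frac{|D|}{n\ell_{j,D}}\big(C\epsilon^2A_{j,D}\big)^{r/2}\le\frac{C\epsilon^r}n\,|D|\min(1,A_{j,D}),\tag{4.4}$$
and
$$\frac1{n\epsilon^2}\int_D\min(t,1-t)\,\tilde x_j'(t)^2\,dt\le CA_{j,D}\,\ell_{j,D}.\tag{4.5}$$

Choose $b$ with $1/(2\alpha)<b<1/(2\gamma)$. Since $\min(1,A)\le A^b$ and $\sum_D|D|^{1-2\gamma b}<\infty$,
$$\sum_j\sum_D|D|\min(1,A_{j,D})\le C\sum_j\min\big(1,(n/j)^{2\alpha b}\big)\le Cn.$$
So the independent errors $E_j=|x_j(T_j)-\tilde x_j(T_j)|$ satisfy $\sum_j\mathbb EE_j^r\le C\epsilon^r$ for $r\in\{2,p\}$. Rosenthal's inequality [13] gives
$$\mathbb E\Big(\sum_jE_j^2\Big)^{p/2}\le C_p\Big[\Big(\sum_j\mathbb EE_j^2\Big)^{p/2}+\sum_j\mathbb EE_j^p\Big]\le C\epsilon^p.$$
With $\tilde u=\sum_{j\le N}\tilde x_j(T_j)e_j$, it follows that
$$\|\mathcal G(u)-\mathcal G(\tilde u)\|_{L^p}\le C\epsilon\qquad\text{for all }\mathcal G\in\mathrm{Lip}_1(\mathcal X).\tag{4.6}$$

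*Step 2: Splitting off the tails.* Choose $\zeta$ with $1<\zeta<\alpha/\gamma$, and put $\delta_j=(n/j)^\zeta$. Merge all $D$ with $|D|\ge\delta_j$ into one *central* interval, and call the remaining $D$ *outer* intervals. Up to endpoints, this is a partition $\mathcal P_j$ of $(0,1)$ into compact intervals. A central interval can exist only if $j>n$. For $I\in\mathcal P_j$, let
$$K_{j,I}=\frac1{n\epsilon^2}\int_I\min(t,1-t)\,\tilde x_j'(t)^2\,dt.$$

If $D$ is part of the central interval $I$, then $A_{j,D}\le(n/j)^{2\alpha-2\gamma\zeta}\le1$ and $\ell_{j,D}=1$. Summing the geometric series from (4.5) gives $K_{j,I}\le C(n/j)^{2\alpha-2\gamma\zeta}$. By (4.1) with $l$ large,
$$\tau(K_{j,I})\le1+C(n/j)^2.\tag{4.7}$$
For an outer interval, (4.5) and (4.1) with $l=1$ give
$$\tau(K_{j,D})\le C(1+A_{j,D})^p\le C(1+n/j)^{2\alpha p}|D|^{-2\gamma p}.\tag{4.8}$$

Choose $\eta\in(0,1)$ so small that $b':=1-\eta(1+2\gamma p)$ exceeds $1/\zeta$, and put
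$$S_j=\sum_{I\in\mathcal P_j}|I|^{1-\eta}\,\tau(K_{j,I})^\eta.$$
We have $\sum_{|D|<\delta_j}|D|^{b'}\le C\min(1,\delta_j^{b'})$. So (4.7) and (4.8) yield
$$S_j\le\begin{cases}C(n/j)^{2\alpha p},&j\le n,\\ 1+C(n/j)^2+C(n/j)^{\zeta b'},&j>n.\end{cases}$$
Since $\sum_{j\le n}\log(n/j)\le n$ and $\zeta b'>1$, we conclude that $\prod_jS_j\le e^{C_1n}$ for a constant $C_1$.

*Step 3: Encoding box by box.* For a box $R=\prod_{j\le N}I_j$ with $I_j\in\mathcal P_j$, let $|R|$ be its volume and put $\tau_R=\prod_j\tau(K_{j,I_j})\ge1$. Step 2 says that
$$\sum_R|R|^{1-\eta}\tau_R^\eta\le e^{C_1n}.$$
Let $C_2=(C_1+1)/\eta$, and call $R$ *good* if $\tau_R\le e^{C_2n}|R|$. Then
$$\sum_{R\text{ good}}\tau_R\le e^{C_2n},\qquad\sum_{R\text{ not good}}|R|\le e^{-\eta C_2n}e^{C_1n}=e^{-n}.$$

View $\mathcal G(\tilde u)$ as a function of $(T_1,\dots,T_N)$. On each good box, approximate it by an element of the net from Lemma 4.2. On all other boxes, approximate it by zero. The $L^p$-error is at most $C_p\epsilon+e^{-n/p}\le C\epsilon$. The base-2 logarithm of the number of approximants is at most
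$$C_p\log(1/\epsilon)\,e^n\sum_{R\text{ good}}\tau_R\le e^{Cn}.$$

By (4.6), these approximants form a $C\epsilon$-net for the random variables $\mathcal G(u)$. At the cost of doubling the radius, we may take its centers to be of the form $\mathcal G(u)$ themselves. Since $\mathcal G\mapsto\mathcal G(u)$ is an isometry on $L^p(\mu)$, this proves (4.2). ∎

## 5. Conclusion

The covariance spectrum of the input does not determine the cost of storing a Lipschitz operator. For product measures with scales $j^{-\alpha}$ and bounded densities, it confines the optimal error to the range between $(\log B)^{-\alpha-1/2}$ and $(\log B)^{-\alpha}$. For identically distributed coordinates, the position within this range is set by the quadratic variation of the quantile function. Regions of low density are responsible: a Lipschitz operator can change its value across such a region at little cost in probability.

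Some questions remain open. For laws with irregular tails, our two bounds differ by a factor $(\log B)^{o(1)}$. For coordinates with different laws, the two sides of (2.2) need not match. Finally, the upper bound uses an abstract decoder adapted to $\mu$, and we have not shown that a standard neural operator architecture attains it.

## Appendix A. A dimension-free heat semigroup estimate

The following is a consequence of the Davies–Gaffney inequality [5]. We include the proof to show that the constant depends neither on the dimension nor on the density.

**Lemma A.1.** *Let $\nu$ and $P_s$ be as in the proof of Lemma 4.2. If $h$ is 2-Lipschitz, then $\|h-P_sh\|_{L^r(\nu)}\le C_r\sqrt s$ for all $s>0$ and $1\le r<\infty$, where $C_r$ depends only on $r$.*

*Proof.* Let $\psi$ be $a$-Lipschitz, and let $f_s=P_sf$ for $f\in L^2(\nu)$. Then
$$\frac d{ds}\int e^{2\psi}f_s^2\,d\nu=-2\int e^{2\psi}\big(|\nabla f_s|^2+2f_s\nabla f_s\cdot\nabla\psi\big)\,d\nu\le2a^2\int e^{2\psi}f_s^2\,d\nu.$$
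Thus $\|e^\psi P_sf\|_2\le e^{a^2s}\|e^\psi f\|_2$. For sets $A,A'$ at distance at least $d$, take $f=\mathbf 1_{A'}$, $\psi=a\operatorname{dist}(\cdot,A')$ and $a=d/(2s)$. This gives
$$\int_AP_s\mathbf 1_{A'}\,d\nu\le e^{-d^2/(4s)}\sqrt{\nu(A)\nu(A')}.$$

Apply this to the level sets $A_l=\{2l\sqrt s\le h<2(l+1)\sqrt s\}$, $l\in\mathbb Z$. The distance between $A_l$ and $A_{l+i}$ is at least $(|i|-1)_+\sqrt s$. The semigroup is Markov, so the functions $P_s\mathbf 1_{A_l}$ are nonnegative and sum to one. By Jensen's inequality, almost everywhere on $A_l$,
$$|h-P_sh|^r\le(2\sqrt s)^r\sum_{i\in\mathbb Z}(|i|+1)^rP_s\mathbf 1_{A_{l+i}}.$$
Integrate over $A_l$, sum over $l$, and use $\sum_l\sqrt{\nu(A_l)\nu(A_{l+i})}\le1$. We obtain
$$\|h-P_sh\|_{L^r(\nu)}^r\le(2\sqrt s)^r\sum_{i\in\mathbb Z}(|i|+1)^re^{-(|i|-1)_+^2/4}.$$
The series converges and depends only on $r$. ∎
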